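\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FairR}{\mathit{FairR}}
\newcommand{\RevR}{\mathit{RevR}}

\title{Optimal Fairness Regret for Online Cake Division with Non-Contiguous Pieces When the Owner Chooses the Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online cake division model of Ghodsi and Mirfakhar, an owner gives away a cake in $T$ pieces and learns only what each piece is worth to its receiver. Their Allocate to Min algorithm keeps the gap between the richest and the poorest agent within the value of one slice. For normalized valuations of bounded density, this is $O(1/T)$. We determine how far an owner who chooses the cuts can improve on this bound. If she is deterministic, or if she cuts from left to right, the order $1/T$ is optimal. If she randomizes and may cut anywhere, the minimax expected gap is $T^{-\Theta(\sqrt T)}$ for every fixed number of agents. An algorithm with this gap also matches the revenue guarantee of EXP3 up to a factor of two. Thus an expected gap of $\varepsilon$ takes $\Theta\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^2\big)$ pieces, whereas $O(\log\frac1\varepsilon)$ queries are known to suffice when agents can be questioned before the cake is given away.
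\end{abstract}

\noindent\textbf{Keywords:} cake division $\cdot$ equitability $\cdot$ bandit feedback $\cdot$ fairness regret $\cdot$ lower bounds

\section{Introduction}
The cake-cutting problem of Steinhaus \cite{steinhaus} asks how to share the segment $[0,1]$ among agents who value its parts differently. One natural goal is \emph{equitability}: all agents should get the same value from their own shares. Classical protocols first question the agents and only then hand out the cake.

Ghodsi and Mirfakhar \cite{gm} proposed a model with no questions. In each of $T$ rounds the owner cuts a piece and gives it to an agent, who pays his value for it. The payment is all that she learns, so she can measure a piece only by parting with it. Her \emph{Fairness Regret} is based on the gap between the largest and the smallest accumulated value. Her \emph{Revenue Regret} compares her income with that from selling everything to the best single agent. Their algorithm Allocate to Min always serves the poorest agent, and its gap is at most the value of one piece. EXP3 \cite{auer,ls} controls the Revenue Regret.

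In \cite{gm}, cutting by the owner and cutting by the adversary are treated as equivalent, and the algorithms decide only who gets each piece. This work asks how much the choice of cuts is worth. We use the usual valuations of cake cutting: they are fixed in advance, give the whole cake value $1$, and have density at most $D$. With $T$ equal slices and $n$ agents, the bounds of \cite{gm} become a gap of $D/T$ for Allocate to Min and a Revenue Regret of $2D\sqrt{n\ln n/T}$ for EXP3. For fixed $n,D\ge2$, we find the optimal Fairness Regret of each kind of owner.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & cuts from left to right & cuts anywhere\\
\midrule
deterministic & $\Theta(1/T)$ & $\Theta(1/T)$\\
randomized & $\Theta(1/T)$ & $T^{-\Theta(\sqrt T)}$\\
\bottomrule
\end{tabular}
\end{center}

The last entry is the main result, and it has the following explanation. Giving away a piece creates an error comparable to its length, and only the remaining cake can repair that error. The owner must therefore hold a reserve, which she must later give away too. To reach a gap of $T^{-k}$, she has to shrink the reserve through about $k$ scales, so at some scale it has only about $T/k$ intervals. An adversary can make all of them worthless with probability $T^{-O(T/k)}$. The two losses balance when $k$ is about $\sqrt T$.

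Section~\ref{sec:restricted} shows that Allocate to Min is optimal for the restricted owners. Section~\ref{sec:main} proves the general lower bound and then gives an algorithm that matches it while keeping the revenue high.

\subsection{Related Works}
The closest work is \cite{gm}, from which we take the feedback model, the two regrets and Allocate to Min. That rule is a form of Graham's list scheduling \cite{graham}. We know of no earlier guarantee better than $O(1/T)$ under this feedback. Br\^anzei and Nisan \cite{bncomm} observed that, for bounded densities, assigning $O(\varepsilon^{-2})$ equal slices at random gives an $\varepsilon$-perfect division without any communication. We use this idea to secure the revenue.

Equitable divisions with contiguous pieces always exist \cite{cdp}. In the Robertson--Webb query model, Cechl\'arov\'a and Pill\'arov\'a \cite{cp} reach a gap of $\varepsilon$ with $O(\log\frac1\varepsilon)$ queries for fixed $n$. Procaccia and Wang \cite{pw} proved a lower bound of $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ queries, and Br\^anzei and Nisan \cite{bnquery} proved $\Omega(\log\frac1\varepsilon)$ for deterministic protocols with two agents and contiguous pieces. Our lower bound exceeds the upper bound of \cite{cp}, so it separates the two models.

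Other online models differ in what arrives over time. In \cite{walsh} the agents arrive and depart. In repeated cake cutting \cite{tvz,bp} a new cake arrives in each round. In fair division with bandit feedback \cite{psz,his} the items are given, so the learner does not choose their size or location.

Our proofs use several standard devices: rejection sampling, the stopping argument behind the martingale maximal inequality, deferred decisions, and Yao's averaging principle.

\section{Notation and Preliminaries}
There are $n\ge2$ agents and a known bound $D\ge2$. An \emph{instance} consists of densities $f_a:[0,1)\to[0,D]$ with $\int f_a=1$, for $a\in[n]$. Agent $a$ values a set $X$ at $v_a(X)=\int_X f_a$. We write $|X|$ for the length of a set $X$ of cake. All intervals of cake are half-open.

\subsection{Adversarial Bandit Setting}
The adversary knows the owner's policy and fixes an instance before the first round. In round $t$ the owner chooses an interval $I_t=[l_t,r_t)$ of unallocated cake and an agent $a_t$. She gives $I_t$ to $a_t$ irrevocably and observes the payment $v_{a_t}(I_t)$. The \emph{utility} $U_a$ of agent $a$ is the sum of his payments.

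A deterministic policy must allocate the whole cake within $T$ rounds on every instance. A general policy is a distribution over deterministic ones. A policy is \emph{left-to-right} if $l_1=0$ and $l_{t+1}=r_t$ for all $t$.

In the lower bounds we also run deterministic policies on densities whose integral is less than $1$. If the payments become inconsistent with every instance, we let the policy give the remaining components of the cake to agent $1$, from left to right. It still finishes in $T$ rounds. Indeed, its decisions so far are those it makes on some instance, and there each component needs at least one more round.

\subsubsection{Revenue Regret}
Selling the whole cake to one agent earns $1$, so
\[
\RevR_T=1-\E\Big[\sum_a U_a\Big].
\]
Normalization excludes the example of \cite{gm} in which one agent values everything far more than the others do. In that example the two regrets cannot both be small.

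\subsubsection{Fairness Regret}
The \emph{gap} at any moment is $\max_aU_a-\min_aU_a$, and $F$ is the final gap. Since the owner chooses her cuts, we let the offline benchmark choose its own. (If it had to use her cuts, she could avoid all regret by not cutting.) For $T\ge n$ the benchmark has gap zero \cite{cdp}, so we set
\[
\FairR_T=\E[F].
\]
Upper bounds on $\E[F]$ also apply to the benchmark of \cite{gm}, which reallocates the same pieces.

\section{Restricted Algorithms}\label{sec:restricted}
This section shows that the bound $D/T$ of Allocate to Min is optimal up to an absolute constant, unless the owner both randomizes and cuts out of order.

\subsection{Deterministic Cutting}
\begin{theorem}\label{thm:det}
Let $T\ge D$. Every deterministic policy has $F\ge D/(20T)$ on some instance.
\end{theorem}
\begin{proof}
Run the policy with all densities equal to $1$. If some agent gets more than $3/5$, the gap is at least $1/5$ and we are done. Otherwise, let $t$ be the last round with $|I_t|\ge1/(10T)$, and let $P\subseteq I_t$ have length $1/(10T)$. The cake $X$ left after round $t$ has length at most $1/10$. Let $O_a$ be the cake given to agents other than $a$ in rounds $1,\dots,t$. Then $|O_a|\ge3/10$.

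For $z\in\{0,D\}$ define an instance as follows. Agent $a$ has density $0$ on $X$ and density $1$ on his own pieces from rounds $1,\dots,t$, except that $a_t$ has density $z$ on $P$. On $O_a$, the density of $a$ is the constant that makes his total value $1$. The changes on $X$ and $P$ alter his total by at most $1/5$, so this constant lies in $[1/3,5/3]$.

On both instances the first $t$ decisions are those of the uniform run, and the remaining cake is worthless. The two final utility vectors therefore differ only in coordinate $a_t$, by $D/(10T)$. One of them has gap at least $D/(20T)$.
\end{proof}

\subsection{Hiding the Missing Value}
A randomized owner might exploit the fact that each agent's values sum to $1$. The next lemma lets us ignore this constraint, by placing each agent's missing value in cake that goes to someone else.

\begin{definition}[Random completion]
Let $g\ge0$ have integral $1-\theta$, where $0\le\theta\le1/10$. Partition the cake, by a fixed rule, into $24T$ intervals of equal $g$-mass. Draw $J_1,\dots,J_n$ independently and uniformly from these intervals. The \emph{random completion} of $g$ consists of the densities
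\[
f_a=g\cdot\Big(1+\frac{24T\theta}{1-\theta}\,\one_{J_a}\Big),\qquad a\in[n],
\]
each of which has integral $1$.
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose that a deterministic policy ends with gap $G$ when every agent has density $g$. Then, with probability at least $1/9$, its gap on the random completion of $g$ is at least $\min\{G,1/5\}$.
\end{lemma}
\begin{proof}
In the run on $g$, let $\sigma$ be the first round after which some agent holds more than $2/3$ of the $g$-mass. Put $\sigma=\infty$ if there is no such round. Let $x_a$ be the fraction of the $24T$ intervals that meet a piece given to $a$ before round $\sigma$. A piece meets at most two intervals that it does not contain. Hence $x_a\le 2/3+1/12=3/4$ and $\sum_ax_a\le13/12$. Since $1-x\ge e^{-2x}$ on $[0,3/4]$, the probability that every $J_a$ avoids these pieces of $a$ is
\[
\prod_a(1-x_a)\ge e^{-13/6}>1/9.
\]
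On this event the two runs have the same payments before round $\sigma$, and so the same decisions up to and including round $\sigma$. If $\sigma=\infty$, the gap is $G$. Otherwise one agent ends with at least $\frac23(1-\theta)$, and every other agent with at most $\frac13(1-\theta)+\theta$. The gap is then at least $(1-4\theta)/3\ge1/5$.
\end{proof}

\subsection{Left-to-Right Cutting}
\begin{theorem}\label{thm:ltr}
Let $T\ge D$. Every randomized left-to-right policy has $\FairR_T\ge D/(5184T)$ on some instance.
\end{theorem}
\begin{proof}
Let $\theta=D/(144T)$ and $g=\frac32(1-\theta)\one_{[0,2/3)}$. The adversary tosses a fair coin. On heads it uses the random completion of $g$, whose densities are at most $3/2+D/4\le D$. On tails it splits $[2/3,1)$ into $12T$ equal intervals, draws one interval $J$ uniformly, and gives all agents the density $g+\frac D4\one_J$. This density has integral $1$.

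Fix a deterministic left-to-right policy and let $G$ be its gap on $g$. If $G\ge\theta/2$, then its expected gap on heads is at least $\theta/18$ by Lemma~\ref{lem:hide}.

Suppose that $G<\theta/2$ and the coin shows tails. With probability at least $11/12$, the interval $J$ lies inside one piece of the run on $g$. The two runs then agree until this piece is allocated, and everything to its right is worthless. So the final utilities are those of the run on $g$, with $\theta$ added to one agent. The gap is at least $\theta-G>\theta/2$.

In both cases the overall expected gap is at least $\theta/36$. The distribution of instances does not depend on the policy, so averaging gives the same bound for randomized policies.
\end{proof}

\section{Optimal Fair Revenue Maximizing Algorithm}\label{sec:main}
We now allow every policy. We first show what cannot be achieved, and then give an algorithm that reaches this limit.

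\subsection{Impossibility}
Fix $T\ge100$ and an integer $k$ with $1\le k\le T$. Put
\[
h_j=T^{-2j-1},\qquad q=T^{-8}.
\]

\subsubsection{Holes and Critical Rounds}
\begin{definition}[Holes]
For $j\in[k]$, a \emph{level-$j$ hole} is a nonempty interval of the cake whose length is at most $h_j$ and whose endpoints are multiples of $h_{j+1}$. Holes of different levels count as distinct. Each hole is \emph{active} independently with probability $q$. We write $\omega$ for the set of active holes and $K(\omega)$ for their union.
\end{definition}

A point lies in at most $T^4$ holes of each level. The probability that a given point is covered by an active hole is therefore at most
\begin{equation}\label{eq:rho}
kT^4q\le T^{-3}.
\end{equation}
The \emph{run on $\omega$} is the run in which all agents have density $1-\one_{K(\omega)}$. We write $A_t=I_1\cup\dots\cup I_t$.

\begin{definition}[Critical round]
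Round $t$ is \emph{critical} if there are a level $j\in[k]$ and a set $S$ of at most $T/k$ level-$j$ holes such that
\begin{enumerate}
\item $|I_t|>h_j$, and
\item the holes in $S$ are disjoint from $A_t$ and cover $[0,1)\setminus A_t$, except for a set of length at most $2h_j/T$.
\end{enumerate}
\end{definition}

The holes in $S$ need not be active, so whether round $t$ is critical depends only on $I_1,\dots,I_t$.

\begin{lemma}\label{lem:critical}
Every run has a critical round.
\end{lemma}
\begin{proof}
The ranges $(h_{j+1},h_j]$ for $j\in[k]$ are disjoint. So for some $j$, at most $T/k$ pieces have length in $(h_{j+1},h_j]$. Some piece has length at least $1/T>h_j$. Let $t$ be the last round with $|I_t|>h_j$.

Take each later piece with length in $(h_{j+1},h_j]$ and round its endpoints inwards to multiples of $h_{j+1}$. The result is a level-$j$ hole or is empty, and the length lost is at most $2h_{j+1}$. Let $S$ be the set of holes so obtained. Every other later piece has length at most $h_{j+1}$. The uncovered length is thus at most $2Th_{j+1}=2h_j/T$.
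\end{proof}

\subsubsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
Let $n,D\ge2$, let $T\ge100$, and let $1\le k\le T$ be an integer. For every policy there is an instance on which
\[
\P\big(F\ge T^{-4k}\big)\ge T^{-17T/k}.
\]
\end{theorem}
\begin{proof}
Fix a deterministic policy and put $\varepsilon=h_k/10\ge T^{-4k}$. Let $\mathcal B$ be the set of all $\omega$ such that $|K(\omega)|\le3T^{-2}$ and the run on $\omega$ ends with gap at least $\varepsilon$. We first bound $\P(\mathcal B)$ from below, and then normalize the densities.

\medskip\noindent\emph{Step 1: revealing the holes.}
After round $t$, reveal the status of every hole that meets $A_t$, and let $\mathcal H_t$ be all the information revealed so far. It determines the first $t$ payments, and hence $I_{t+1}$ and $a_{t+1}$. Call a hole \emph{fresh} at time $t$ if it is disjoint from $A_t$. Given $\mathcal H_t$, the fresh holes are still active independently with probability $q$.

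Let $\tau$ be the first critical round, and choose its level $j$ and its set $S$ by a fixed rule. Also choose, by a fixed rule, a level-$j$ hole $P\subseteq I_\tau$ with $|P|\ge h_j/2$. Such a hole exists because $|I_\tau|>h_j$. The event $\{\tau=t\}$ and the choices of $j,S,P$ are determined by $\mathcal H_{t-1}$. We may therefore condition on $\mathcal H=\mathcal H_{\tau-1}$. The hole $P$ and all holes in $S$ are fresh at time $\tau-1$.

\medskip\noindent\emph{Step 2: most of $P$ is usually intact.}
Let $\mathcal G$ be the event that
\[
|K(\omega)|\le T^{-2}\qquad\text{and}\qquad |K(\omega)\cap P|\le|P|/2 .
\]
We claim that $\P(\mathcal G)\ge1/2$. By \eqref{eq:rho} and Markov's inequality, the first condition fails with probability at most $1/T$.

Say that a hole is \emph{split} at time $t$ if it meets $A_t$ but is not contained in $A_t$. A hole that is split for the first time at time $t$ was fresh at time $t-1$, and it contains $l_t$ or $r_t$. Both points are determined by $\mathcal H_{t-1}$. By \eqref{eq:rho} and a union bound over rounds, the probability that an active hole is ever split is at most $2T^{-2}$.

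If no active hole is ever split, then every active hole that meets $P$ is fresh at time $\tau-1$. Given $\mathcal H$, the fresh active holes cover a part of $P$ of expected length at most $T^{-3}|P|$. They cover more than half of $P$ with probability at most $2T^{-3}$. Altogether $\P(\mathcal G)\ge1-T^{-1}-2T^{-2}-2T^{-3}\ge1/2$.

\medskip\noindent\emph{Step 3: destroying the remaining cake.}
Let $\omega\in\mathcal G$, and put
\[
\omega'=\omega\cup S,\qquad \omega''=\omega\cup S\cup\{P\}.
\]
We claim that at least one of $\omega',\omega''$ lies in $\mathcal B$. In both, the active holes cover a length of at most $T^{-2}+(T+1)h_1\le3T^{-2}$.

The added holes are disjoint from $A_{\tau-1}$. So the runs on $\omega,\omega',\omega''$ share their first $\tau-1$ payments and their first $\tau$ decisions. The holes in $S$ are also disjoint from $I_\tau$. Hence the payments in round $\tau$ under $\omega'$ and $\omega''$ differ by $|P\setminus K(\omega)|\ge h_j/4$. In both runs, the cake left after round $\tau$ is worth at most $2h_j/T$.

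Fix an agent $a\ne a_\tau$. The final values of $U_{a_\tau}-U_a$ in the two runs differ by at least $h_j/4-4h_j/T\ge h_j/5$. One of the two runs therefore has gap at least $h_j/10\ge\varepsilon$, which proves the claim.

\medskip\noindent\emph{Step 4: the probability of the destruction.}
Let $S^*$ be either $S$ or $S\cup\{P\}$. Given $\mathcal H$, all holes in $S^*$ are active with probability at least $q^{T/k+1}$. Conditioning further on this event gives $\omega$ the law that $\omega\cup S^*$ has given $\mathcal H$. By Step 3,
\[
\P(\mathcal B\mid\mathcal H)\ge q^{T/k+1}\max\big\{\P(\omega'\in\mathcal B\mid\mathcal H),\,\P(\omega''\in\mathcal B\mid\mathcal H)\big\}
\ge\tfrac12\,q^{T/k+1}\,\P(\mathcal G\mid\mathcal H).
\]
Taking expectations and using Step 2 gives $\P(\mathcal B)\ge q^{T/k+1}/4$.

\medskip\noindent\emph{Step 5: normalization.}
The adversary draws $\omega$. If $|K(\omega)|>3T^{-2}$, it uses uniform densities. Otherwise it uses the random completion of $1-\one_{K(\omega)}$, whose densities are at most $1+73/T\le D$. By Lemma~\ref{lem:hide},
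\[
\P(F\ge\varepsilon)\ge q^{T/k+1}/36\ge T^{-17T/k}.
\]
This distribution of instances does not depend on the policy. Averaging extends the bound to randomized policies, and for each policy some instance in the support satisfies it.
\end{proof}

The hard instances are almost uniform: each density is within $6T^{-2}$ of the constant $1$ in $L^1$.

\subsection{Allocate to Min with Lists}
Our algorithm calls the following variant of Allocate to Min many times. A \emph{portion} is a union of at most two intervals, and giving it to an agent takes at most two rounds. Utilities carry over from one call to the next.

\begin{algorithm}[H]
\caption{Allocate to Min with Lists}\label{alg:lists}
\begin{algorithmic}
\State \textbf{Input:} disjoint portions, and for each agent a list of some of them
\While{some portion is unallocated}
\State Let $a$ be an agent with the smallest utility
\State Give $a$ an unallocated portion from his list, or any unallocated portion if his list has none
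\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lists}
Suppose that a call starts with gap $G$ and largest utility $H$, and that each portion is worth at most $u$ to each agent. Then the call ends with gap at most $\max\{G,u\}$. If it ends with all utilities at least $H$, the gap is at most $u$.
\end{lemma}
\begin{proof}
Take an agent who is richest at the end. If he received a portion, he was a poorest agent just before his last one. The smallest utility never decreases, so the gap is at most $u$. If he received nothing, his utility is at most $H$. The gap is then at most $G$, and it is zero if all utilities are at least $H$.
\end{proof}

\subsection{Taste and Reserve}
The owner needs a reserve that stays valuable at every scale. A uniformly random location can be worthless with constant probability, which is too often to match Theorem~\ref{thm:lower}. A location drawn from an agent's own valuation fails him with only polynomially small probability. The owner can draw such locations by selling crumbs and applying rejection sampling to the payments.

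\subsubsection{Parameters}
Let $N=\min\{n,D\}$. From now on assume $T\ge(nD)^{C_0}$ for a sufficiently large absolute constant $C_0$. Thus $nD\le T^{1/100}$, and $T$ exceeds any absolute constant we need. For an integer $k\in[T^{1/4},T^{3/4}]$, set
\[
m=\Big\lfloor\frac{T}{64Nk}\Big\rfloor,\quad
M=\lceil Dm\ln T\rceil,\quad
Q=M\Big\lfloor\frac{T}{2M}\Big\rfloor,\quad
b=\lceil T^{1/10}\rceil,\quad
\delta=T^{-1/20}.
\]
Then $T^{0.24}\le m\le T^{0.75}$, and comparing powers of $T$ gives
\begin{gather}
(n+1)M\le T/4\le Q\le T/2,\qquad M\le b^k,\qquad Db\le Q,\label{eq:p1}\\
b\ge 2D/\delta,\qquad n\lceil2Db/\delta\rceil<m/2,\qquad 4en\delta\ln T\le T^{-1/40}.\label{eq:p2}
\end{gather}
For $0\le j\le k$, the \emph{level-$j$ cells} partition the cake into equal intervals of length $\ell_j=1/(Qb^j)$. These partitions are nested. We group the level-$0$ cells into $M$ consecutive \emph{blocks} of length $1/M$.

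\begin{algorithm}[H]
\caption{Taste and Reserve}\label{alg:main}
\begin{algorithmic}
\For{each block $s\in[M]$, independently} \Comment{tasting}
\State Draw a uniform level-$k$ cell $Z_s$ in the block, and let $C_j(s)$ be the level-$j$ cell containing it
\State Cut $Z_s$ into $n$ equal crumbs and give them to the agents by a uniformly random bijection
\State Mark $s$ for each agent $a$ with probability $np_a/(D\ell_k)$, where $p_a$ is his payment
\EndFor
\State Choose a set $R$ of at most $8Nm$ blocks that includes at least $m$ marked for each agent
\State If there is no such set, let $R=\emptyset$
\State Make a portion of the unallocated part of each level-$0$ cell other than $C_0(s)$, $s\in R$ \Comment{bulk}
\State Put each portion on the list of an independent uniform agent, and run Algorithm~\ref{alg:lists}
\For{$j=0,\dots,k-1$} \Comment{stage $j$}
\State For each $s\in R$, list the portion $C_j(s)\setminus C_{j+1}(s)$ for every agent for whom $s$ is marked
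\State Run Algorithm~\ref{alg:lists} on these portions
\EndFor
\end{algorithmic}
\end{algorithm}

Since $C_k(s)=Z_s$, the algorithm allocates the whole cake. Tasting takes $nM$ rounds, the bulk takes at most $Q+M$, and the stages take at most $16Nmk\le T/4$. By \eqref{eq:p1} the total is at most $T$.

\subsubsection{Quality of the Reserve}
\begin{definition}[Spoiled block]
A level-$k$ cell is \emph{thin} for agent $a$ if it lies in a cell $C$, of any level, with $v_a(C)<\delta|C|$. Block $s$ is \emph{spoiled} if it is marked for some agent for whom $Z_s$ is thin.
\end{definition}

\begin{lemma}\label{lem:reserve}
With probability at least $1-T^{-m/100}$, the set $R$ is nonempty and at most $m/2$ blocks are spoiled.
\end{lemma}
\begin{proof}
Let $Z$ be a level-$k$ cell in block $s$. It is drawn with probability $M\ell_k$, and the expected payment of agent $a$ is then $v_a(Z)/n$. Hence
\begin{equation}\label{eq:bias}
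\P(Z_s=Z\text{ and $s$ is marked for $a$})=\frac MD\,v_a(Z).
\end{equation}

The union of the cells that are thin for $a$ is the disjoint union of the maximal cells $C$ with $v_a(C)<\delta|C|$. Its value to $a$ is therefore at most $\delta$, however many levels there are. By \eqref{eq:bias}, the expected number of spoiled blocks is at most $\mu=2n\delta m\ln T$. Blocks are independent, so the Chernoff bound and \eqref{eq:p2} show that more than $m/2$ are spoiled with probability at most
\[
(2e\mu/m)^{m/2}\le T^{-m/80}.
\]

Also by \eqref{eq:bias}, the number of blocks marked for $a$ has mean $M/D\ge m\ln T$. It is below $M/(2D)$ with probability at most $e^{-M/(8D)}\le T^{-m/8}$. Suppose that every agent has at least $M/(2D)$ marked blocks. We show that a suitable $R$ exists.

If $N=n$, take $m$ marked blocks for each agent. If $N=D$, keep each block independently with probability $4Dm/M\le1$. More than $8Dm$ blocks are kept with probability at most $1/2$. Each agent keeps at least $2m$ marked blocks in expectation, and fewer than $m$ with probability at most $e^{-m/4}$. Since $ne^{-m/4}<1/2$, some outcome is suitable.

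The total failure probability is at most $T^{-m/80}+nT^{-m/8}\le T^{-m/100}$.
\end{proof}

\subsubsection{Regret Analysis}
\begin{theorem}\label{thm:upper}
Let $T\ge(nD)^{C_0}$, and let $k\in[T^{1/4},T^{3/4}]$ be an integer. On every instance, Taste and Reserve has $F\le4D/T$ with certainty, and
\[
\P\big(F>T^{-k/10}\big)\le T^{-T/(10^4Nk)},\qquad
\RevR_T\le\frac Dk+\sqrt{\frac{8nD\ln n}{T}} .
\]
\end{theorem}
\begin{proof}
\emph{The certain bound.} The tasted cells are together worth at most $MD\ell_k\le D\ell_0$ to any agent. Every later portion is also worth at most $D\ell_0$. By Lemma~\ref{lem:lists}, the gap after each call is at most $D\ell_0\le4D/T$.

\medskip\noindent\emph{The tail bound.} Assume the event of Lemma~\ref{lem:reserve}. We show that if stage $j$ starts with gap at most $Db\ell_j$, then it ends with gap at most $D\ell_j=Db\ell_{j+1}$. The hypothesis holds for $j=0$ by the certain bound.

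If $s$ is unspoiled and marked for $a$, then by \eqref{eq:p2},
\[
v_a\big(C_j(s)\setminus C_{j+1}(s)\big)\ge\delta\ell_j-D\ell_j/b\ge\delta\ell_j/2 .
\]
Let $H$ be the largest utility at the start of the stage. An agent who receives $\lceil2Db/\delta\rceil$ unspoiled portions from his own list thus reaches $H$.

Suppose that some agent ends the stage below $H$. Portions go to poorest agents, so every portion of the stage went to an agent who was below $H$. Hence at most $n\lceil2Db/\delta\rceil<m/2$ unspoiled portions were taken from their receivers' lists. However, every list has at least $m$ entries, so each of the first $m$ portions was taken from its receiver's list. At least $m/2$ of these are unspoiled, which is a contradiction.

All agents therefore reach $H$, and Lemma~\ref{lem:lists} bounds the gap by $D\ell_j$. By induction and \eqref{eq:p1},
\[
F\le D\ell_{k-1}=\frac{Db}{Q}\,b^{-k}\le T^{-k/10}.
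\]
Since $m\ge T/(100Nk)$, Lemma~\ref{lem:reserve} gives the stated probability.

\medskip\noindent\emph{Revenue.} Condition on the tasting and on $R$. For each agent, the cake outside the bulk is worth at most $(8Nm+1)D\ell_0\le D/k$. Let $Y_a$ be the value to $a$ of his list in the bulk call. Then $\E Y_a\ge(1-D/k)/n$.

Every agent ends the bulk call with utility at least $\min_aY_a$. To see this, note that the lists partition the portions. Until a poorest agent finds his list exhausted, every portion goes to the agent on whose list it is. The first agent $a$ to whom this happens holds his whole list and is poorest, so all utilities are then at least $Y_a$. If it never happens, every agent receives his whole list.

The variable $Y_a$ is a sum of independent nonnegative terms whose second moments add up to at most $V=4D/(nT)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\E\, e^{\lambda(\E Y_a-Y_a)}\le e^{\lambda^2V/2}\qquad(\lambda>0).
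\]
Summing over agents, applying Jensen's inequality and optimizing $\lambda$, we get $\E\max_a(\E Y_a-Y_a)\le\sqrt{2V\ln n}$. The expected revenue is therefore at least
\[
n\,\E\min_aY_a\ge1-\frac Dk-\sqrt{\frac{8nD\ln n}{T}}.\qedhere
\]
\end{proof}

When $N$ is bounded, Theorems~\ref{thm:lower} and~\ref{thm:upper} match throughout $T^{1/4}\le k\le T^{3/4}$, up to constants in the exponents. A precision of $T^{-\Theta(k)}$ comes with a failure probability of $T^{-\Theta(T/k)}$. Balancing the two gives the minimax Fairness Regret.

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ such that, for all $n,D\ge2$ and $T\ge(nD)^{C_0}$,
\[
T^{-17\sqrt T}\;\le\;\inf_{\text{policies}}\ \sup_{\text{instances}}\FairR_T\;\le\;T^{-c\sqrt{T/\min\{n,D\}}}.
\]
The upper bound is attained by a policy that also has $\RevR_T\le4D\sqrt{n\ln n/T}$. For fixed $n$ and $D$, the number of pieces needed to guarantee $\FairR_T\le\varepsilon$ is
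\[
\Theta\bigg(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^2\bigg)\qquad\text{as }\varepsilon\to0 .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} with $k=\lceil2\sqrt T\rceil$ gives $\E[F]\ge T^{-4k-17T/k}\ge T^{-17\sqrt T}$.

For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lceil\sqrt{T/N}\rceil$. Since $F\le1$,
\[
\E[F]\le T^{-k/10}+T^{-T/(10^4Nk)}\le T^{-c\sqrt{T/N}}.
\]
The Revenue Regret is at most $D\sqrt{n/T}+\sqrt{8nD\ln n/T}\le4D\sqrt{n\ln n/T}$. The last statement follows by solving $\sqrt T\ln T=\Theta(\ln(1/\varepsilon))$ for $T$.
\end{proof}

\section{Conclusion}
For a fixed number of agents, this work determines how equitably a cake can be divided when a piece's value is learned only by giving it away. Allocate to Min is optimal among deterministic policies and among left-to-right policies. Randomization and free choice of cuts together reduce the gap from order $1/T$ to $T^{-\Theta(\sqrt T)}$, while keeping the revenue guarantee of EXP3 up to a factor of two. No policy has a better order in the exponent, even if it ignores revenue and the cake is almost uniform.

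The results concern normalized valuations that stay fixed during the run. The exponents in Corollary~\ref{cor:main} match whenever $n$ or $D$ is bounded. When both grow, they differ by a factor of order $\sqrt{\min\{n,D\}}$, and we leave the exact dependence open.

\end{document}
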